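# A short proof of the equivalence theorem for minimal observable operator models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Observable operator models (OOMs) describe discrete-time, finite-valued stochastic processes by products of matrices. The central theorem of Jaeger (2000) says that two OOMs of minimal dimension describe the same process exactly when they differ by a change of basis that preserves component sums. This article gives a short, self-contained proof. Each model sends its state vectors to functions on words. For two equivalent models, the intersection of the two images again carries an OOM of the process, so minimality forces both maps to be bijections onto this intersection. The proof needs one construction and one dimension count. It uses no canonical model, Hankel matrix, quotient space, or reachability argument.

## 1 Introduction

Different hidden Markov models (HMMs) can generate the same stochastic process. The question of when this happens was studied by Gilbert (1959) and answered by Ito, Amari, and Kobayashi (1992). It becomes tractable once negative matrix entries are admitted, which leads to the stochastic modules of Heller (1965) and to the *observable operator models* (OOMs) of Jaeger (2000). For OOMs of minimal dimension, the only freedom is a change of basis. This is proposition 5 of Jaeger (2000), the central theorem of that article and the source of its interpretable models and its learning algorithm.

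OOMs are special weighted automata (Thon & Jaeger, 2015), and the corresponding theorem for automata goes back to Schützenberger (1961). The proofs known to me are of three kinds. The first builds a canonical model and identifies every minimal model with it (Jaeger, 2000; Berstel & Reutenauer, 2011, ch. 2). The second restricts each model to its reachable states, factors out the unobservable ones, and matches bases of the two quotients (Ito et al., 1992; Monràs & Winter, 2014). The third compares two full-rank factorizations of the Hankel matrix. The most economical complete account I know is of this last kind (Kiefer, 2020, theorem 3.7; see also Balle & Mohri, 2015).

All three routes first work out the structure of a single minimal model, and compare two models afterwards. In this article I compare first. Two equivalent models have a common part, which is again a model of the process. If the two are minimal, the common part must be the whole of each.

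The tools are classical, and their sources are given where they appear. My contribution is the shortcut through the common part. I have not seen it elsewhere, although for a theorem of this age it may have been noticed before.

The remaining sections show (2) how an OOM gives rise to a space of functions, (3) how such a space gives back an OOM, (4) how intersecting two such spaces proves the equivalence theorem, and (5) what happens without minimality, and how the minimal dimension is determined by the process. Section 6 concludes. The proof of the theorem is entirely contained in Sections 2 to 4.

## 2 From OOMs to function spaces

This section fixes notation and attaches a function on words to every state vector.

Let $\mathcal O$ be a finite set of outcomes, and $\mathcal O^*$ the set of finite words over $\mathcal O$, including the empty word $\varepsilon$. Write $\mathbf 1$ for the row vector $(1,\dots,1)$ and $e_i$ for the $i$-th unit column vector. For any family of operators $(\tau_a)_{a\in\mathcal O}$ and any word $\bar a=a_1\dots a_k$, put $\tau_{\bar a}:=\tau_{a_k}\cdots\tau_{a_1}$, with $\tau_\varepsilon$ the identity.

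**Definition 1** (Jaeger, 2000) *Real $m\times m$ matrices $\tau_a$ and a vector $w_0\in\mathbb R^m$ form an $m$-dimensional OOM $\mathcal A=(\mathbb R^m,(\tau_a)_{a\in\mathcal O},w_0)$ if*

1. $\mathbf 1w_0=1$,
2. $\mathbf 1\sum_{a\in\mathcal O}\tau_a=\mathbf 1$,
3. $\mathbf 1\tau_{\bar a}w_0\ge0$ *for every* $\bar a\in\mathcal O^*$.

The process described by $\mathcal A$ begins with the word $\bar a$ with probability

$$P(\bar a)=\mathbf 1\tau_{\bar a}w_0. \tag{1}$$

I identify a process with its function $P$ of initial word probabilities. Two OOMs are *equivalent* if they have the same $P$. An OOM is *minimal-dimensional* if no equivalent OOM has smaller dimension.

Let $\mathfrak D$ be the vector space of all functions $\mathcal O^*\to\mathbb R$. For $b\in\mathcal O$, the *shift* $s_b$ is the linear operator on $\mathfrak D$ given by $(s_bf)(\bar a):=f(b\bar a)$. Iterating, $(s_{\bar b}f)(\bar a)=f(\bar b\bar a)$.

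Replacing $w_0$ in (1) by an arbitrary vector defines a linear map

$$\sigma:\mathbb R^m\to\mathfrak D,\qquad (\sigma x)(\bar a):=\mathbf 1\tau_{\bar a}x .$$

It satisfies

$$\sigma w_0=P,\qquad \sigma\tau_b=s_b\sigma,\qquad (\sigma x)(\varepsilon)=\mathbf 1x, \tag{2}$$

where the middle identity holds because $\tau_{\bar a}\tau_b=\tau_{b\bar a}$.

**Definition 2** *A finite-dimensional subspace $U\subseteq\mathfrak D$ is* admissible *for a process $P$ if*

- *(i) $P\in U$,*
- *(ii) $s_aU\subseteq U$ for every $a\in\mathcal O$,*
- *(iii) $\sum_{a\in\mathcal O}f(a)=f(\varepsilon)$ for every $f\in U$.*

The image $\operatorname{im}\sigma$ is admissible for $P$. Indeed, (i) and (ii) follow from (2), and (iii) reads $\mathbf 1\sum_a\tau_ax=\mathbf 1x$, which is condition 2 of definition 1.

The map $\sigma$ is the observability map of systems theory. For weighted automata, see for instance Bonchi, Bonsangue, Boreale, Rutten, and Silva (2012).

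## 3 From function spaces to OOMs

We now go in the opposite direction. This is the only place where a model is constructed.

**Proposition 1** *If a process $P$ has an admissible space $U$ of dimension $n$, then $P$ is described by an $n$-dimensional OOM.*

*Proof.* Extend $f_1:=P$ to a basis $f_1,\dots,f_n$ of $U$. Since $P(\varepsilon)=1$, we can add multiples of $P$ to $f_2,\dots,f_n$ so that $f_i(\varepsilon)=1$ for all $i$. The coordinates of any $f\in U$ in this basis then sum to $f(\varepsilon)$.

Let $\theta_a$ be the matrix of $s_a:U\to U$ in this basis. Then $\theta_{\bar a}e_i$ is the coordinate vector of $s_{\bar a}f_i$, so

$$\mathbf 1\theta_{\bar a}e_i=(s_{\bar a}f_i)(\varepsilon)=f_i(\bar a). \tag{3}$$

For $i=1$, this says that $(\mathbb R^n,(\theta_a)_{a\in\mathcal O},e_1)$ computes $P$, which also gives conditions 1 and 3 of definition 1. By (3) and (iii), the $i$-th column of $\sum_a\theta_a$ sums to $\sum_af_i(a)=f_i(\varepsilon)=1$, which is condition 2. ∎

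Apart from the normalization, this is the classical passage from a shift-invariant space to a matrix representation (Carlyle & Paz, 1971; Fliess, 1974; Berstel & Reutenauer, 2011, ch. 1).

## 4 Equivalence of minimal OOMs

Equivalent minimal-dimensional OOMs have the same dimension by definition. The following statement, which is proposition 5 of Jaeger (2000), therefore covers all cases. The process need not be stationary, and words may have probability zero.

**Proposition 2 (equivalence theorem)** *Let $\mathcal A=(\mathbb R^m,(\tau_a)_{a\in\mathcal O},w_0)$ and $\mathcal B=(\mathbb R^m,(\tau'_a)_{a\in\mathcal O},w'_0)$ be minimal-dimensional OOMs. They are equivalent if and only if some invertible linear map $\varrho:\mathbb R^m\to\mathbb R^m$ satisfies*

1. $\varrho w_0=w'_0$,
2. $\tau'_a=\varrho\tau_a\varrho^{-1}$ *for every* $a\in\mathcal O$,
3. $\mathbf 1\varrho x=\mathbf 1x$ *for every* $x\in\mathbb R^m$.

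*Proof.* $\Leftarrow$: For every word, $\mathbf 1\tau'_{\bar a}w'_0=\mathbf 1\varrho\tau_{\bar a}\varrho^{-1}\varrho w_0=\mathbf 1\tau_{\bar a}w_0$.

$\Rightarrow$: Let $P$ be the common process, let $\sigma,\sigma'$ be the maps belonging to $\mathcal A,\mathcal B$, and put

$$U:=\operatorname{im}\sigma\cap\operatorname{im}\sigma' .$$

Conditions (i) to (iii) pass to intersections, so $U$ is admissible for $P$. By proposition 1 and minimality, $\dim U\ge m$. But both images contain $U$ and have dimension at most $m$. Hence $\sigma$ and $\sigma'$ are bijections from $\mathbb R^m$ onto $U$.

Put $\varrho:=\sigma'^{-1}\sigma$. The three identities (2), applied to both models, give the three claims:

$$\begin{aligned}
\varrho w_0&=\sigma'^{-1}P=w'_0,\\
\varrho\tau_a&=\sigma'^{-1}s_a\sigma=\tau'_a\varrho,\\
\mathbf 1\varrho x&=(\sigma'\varrho x)(\varepsilon)=(\sigma x)(\varepsilon)=\mathbf 1x. \qquad ∎
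\end{aligned}$$

It is worth recording which steps of the earlier proofs have disappeared.

Jaeger (2000) builds a predictor-space model from conditional probabilities. Its operators are defined on a basis, and must then be shown to act correctly on all predictors and to reproduce $P$ (propositions 2 and 3 there). The projection onto this model is defined on a basis of the reachable subspace, that is, the span of the vectors $\tau_{\bar a}w_0$, and needs a similar verification (appendix D there). Here $s_a$ and $\sigma$ are given by formulas on their whole domains, so no such consistency checks arise.

The Hankel proof, as given by Kiefer (2020), has four steps:

- (a) construct a forward and a backward reduction of an automaton;
- (b) deduce that the forward and backward matrices of both minimal automata have full rank;
- (c) compare the two factorizations of the Hankel matrix to obtain the change of basis;
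- (d) factorize the shifted Hankel matrices and cancel on both sides.

To apply it to OOMs, one must also show (e) that a model which is minimal among OOMs is minimal among all weighted automata. In the proof above, proposition 1 takes the place of both (a) and (e). The inequality $\dim U\ge m$ takes the place of (b) and (c), since it shows at once that both maps are injective and that their images agree. Step (d) reduces to reading off (2). That the vectors $\tau_{\bar a}w_0$ span the state space is neither proved nor used.

The closest relative of the present proof is the canonical-model proof, which works with the span of all shifts of $P$. That span is admissible too, and could be used in the same count. The observation made here is that any admissible space inside both images will do, and the intersection is one that requires no construction.

## 5 Minimal and non-minimal OOMs

This section supplements the theorem and is not needed for its proof.

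A small example shows what the argument does when minimality fails. Take $\mathcal O=\{a,b\}$, $w_0=w'_0=e_1$, and

$$\tau_a=\tau'_b=\begin{pmatrix}1/2&0\\0&1\end{pmatrix},\qquad \tau_b=\tau'_a=\begin{pmatrix}1/2&0\\0&0\end{pmatrix}.$$

Both OOMs describe a fair coin. No map $\varrho$ relates them, because $\tau_a$ and $\tau'_a$ have different traces.

Here $\sigma e_1=\sigma'e_1=P$, while $\sigma e_2$ and $\sigma'e_2$ are the indicator functions of $\{\varepsilon,a,aa,\dots\}$ and $\{\varepsilon,b,bb,\dots\}$. Evaluation at the words $ab$, $a$, $b$ shows that these three functions are linearly independent. The two images are thus distinct planes, which meet in the line spanned by $P$. Proposition 1 turns this line into the one-dimensional OOM with $\theta_a=\theta_b=1/2$.

Jaeger (2000) also describes the minimal dimension in terms of the process alone. For $\bar b\in\mathcal O^*$, define a function on nonempty words by $\mathfrak g_{\bar b}(\bar a):=P(\bar b\bar a)/P(\bar b)$, with $\mathfrak g_{\bar b}:=0$ if $P(\bar b)=0$. The *dimension of the process* is the dimension of the span of these functions. Proposition 4 of that article follows from our proposition 1 as well:

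**Proposition 3** *A process with values in a finite set $\mathcal O$ is described by some OOM if and only if its dimension $d$ is finite. In that case its minimal-dimensional OOMs have dimension $d$.*

For the proof, see appendix A. Consequently, proposition 2 also holds if "minimal-dimensional" is taken to mean "of the same dimension as the process".

## 6 Conclusion

The equivalence theorem rests on the fact that admissible spaces are closed under intersection. Every OOM gives such a space, and every such space gives an OOM of its own dimension. Two minimal OOMs of one process must therefore be coordinate systems on the same space, and $\varrho$ is the change of coordinates between them. The three conditions on $\varrho$ say that both systems refer to the same function $P$, the same shifts, and the same evaluation at the empty word.

## A Proof of proposition 3

Let $V\subseteq\mathfrak D$ be the span of the functions $s_{\bar b}P$, for $\bar b\in\mathcal O^*$. It satisfies (i) and (ii) by construction, and (iii) because $\sum_aP(\bar ba)=P(\bar b)$.

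By (iii), restriction to nonempty words is injective on $V$. It sends $s_{\bar b}P$ to $P(\bar b)\,\mathfrak g_{\bar b}$. This includes the case $P(\bar b)=0$, where both $s_{\bar b}P$ and $\mathfrak g_{\bar b}$ vanish. So restriction maps $V$ bijectively onto the span of the $\mathfrak g_{\bar b}$, and $\dim V=d$.

If $d$ is finite, then $V$ is admissible, and proposition 1 gives a $d$-dimensional OOM of $P$. Conversely, suppose a $k$-dimensional OOM describes $P$. Its space $\operatorname{im}\sigma$ satisfies (i) and (ii), and hence contains $V$. Therefore $d\le k$. ∎

## References

Balle, B., & Mohri, M. (2015). Learning weighted automata. In *Algebraic informatics* (Lecture Notes in Computer Science, Vol. 9270, pp. 1–21). Springer.

Berstel, J., & Reutenauer, C. (2011). *Noncommutative rational series with applications.* Cambridge University Press.

Bonchi, F., Bonsangue, M., Boreale, M., Rutten, J., & Silva, A. (2012). A coalgebraic perspective on linear weighted automata. *Information and Computation, 211*, 77–105.

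Carlyle, J. W., & Paz, A. (1971). Realizations by stochastic finite automata. *Journal of Computer and System Sciences, 5*(1), 26–40.

Fliess, M. (1974). Matrices de Hankel. *Journal de Mathématiques Pures et Appliquées, 53*, 197–222.

Gilbert, E. (1959). On the identifiability problem for functions of finite Markov chains. *Annals of Mathematical Statistics, 30*, 688–697.

Heller, A. (1965). On stochastic processes derived from Markov chains. *Annals of Mathematical Statistics, 36*, 1286–1291.

Ito, H., Amari, S.-I., & Kobayashi, K. (1992). Identifiability of hidden Markov information sources and their minimum degrees of freedom. *IEEE Transactions on Information Theory, 38*(2), 324–333.

Jaeger, H. (2000). Observable operator models for discrete stochastic time series. *Neural Computation, 12*(6), 1371–1398.

Kiefer, S. (2020). *Notes on equivalence and minimization of weighted automata.* arXiv:2009.01217.

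Monràs, A., & Winter, A. (2014). *Quantum learning of classical stochastic processes: The completely-positive realization problem.* arXiv:1412.3634.

Schützenberger, M. P. (1961). On the definition of a family of automata. *Information and Control, 4*(2–3), 245–270.

Thon, M., & Jaeger, H. (2015). Links between multiplicity automata, observable operator models and predictive state representations: A unified learning framework. *Journal of Machine Learning Research, 16*, 103–147.
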